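# Limit and error estimation for discretized continuous-time linear programming problems when the entries of the time-dependent matrix may tend to zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** The step-function method for continuous-time linear programming problems is known to converge when every entry of the matrix $B(t)$ is either zero or bounded away from zero. We study the method without this condition. We assume that the constraint data are nonnegative and piecewise analytic, that the column sums of $B$ are bounded away from zero, and that the objective coefficients have bounded variation. The method still converges, but it may solve a different problem: it imposes orders of vanishing on the solution to the right of finitely many times. A finite procedure computes these orders. If the procedure makes at most $k$ reductions on each piece of the time interval, then the error is at most a constant divided by the $(k+1)$-fold iterated logarithm of the reciprocal mesh size. For every $k\ge1$, a problem with piecewise polynomial data attains this bound on equal partitions, and no choice of partition removes more than one logarithm from its error. We also give a finite algebraic condition that is necessary and sufficient for the limit to be the true optimal value for every objective.

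**Keywords:** continuous-time linear programming problems; discretized problems; time-dependent matrices; error bound; iterated logarithm

**Mathematics Subject Classification:** 90C05, 90C48, 65R20

## 1. Introduction

Continuous-time linear programming goes back to the bottleneck problems of Bellman [2]. Tyndall [10] proved a duality theorem for constant matrices. Levinson [7] extended it to time-dependent matrices, and Grinold [5] gave more general hypotheses. On the numerical side, Buie and Abrham [3] discretized the problem with constant matrices, and Wu [13] treated piecewise continuous coefficients. Wu [14] then proposed a method for time-dependent matrices, with an error bound. It replaces every coefficient on every subinterval by its least favorable value and solves the resulting linear programming problem.

Like Levinson, Wu [14] requires each entry of the matrix $B(t)$ to be either zero or at least a fixed $\sigma>0$. This is automatic for a constant nonnegative matrix, but it forbids an input coefficient to grow continuously from zero. The discretized problem is still well defined in that case. We ask what it computes and how fast.

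We answer this for nonnegative piecewise analytic constraint data, when the column sums of $B$ are bounded away from zero and the objective coefficients have bounded variation.

- The discretized optimal values converge for arbitrary partitions whose mesh $h$ tends to zero. The limit is the optimal value under additional conditions $z_j(t)=O((t-d)^{x_j})$ to the right of finitely many times $d$. The exponents are computed from leading Taylor coefficients.
- The distance to this limit is $O(1/\log\cdots\log(1/h))$. The number of logarithms is $k+1$, where $k$ counts certain steps of that computation (Theorem 5.1). For each $k\ge1$ this order is attained (Theorem 7.1).
- A finite system of algebraic conditions determines whether the limit is the true optimal value for every objective (Theorem 6.1).

We have not found these questions treated in the literature. The closest work concerns equations. Scalar Volterra equations of the third kind, which may have several solutions, were analyzed by Vainikko [11] and by Seyed Allaei, Yang and Brunner [8]. Diogo *et al.* [4] studied numerical methods for a singular Volterra equation with a family of solutions.

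Several of our tools are classical. The inequality tested in our procedure is the balanced growth inequality of von Neumann [12]. Lemma 4.1 uses Schur's test, and the end of Lemma 6.1 adapts Nagumo's uniqueness argument. Lemma 6.2 applies a theorem of Kohlberg [6] in the manner of Akian, Gaubert and Guterman [1].

Our assumptions are stronger than those of [14] in two respects: we need piecewise analyticity, and the right-hand side must be nonnegative. Our error bound is a worst-case bound, and its constant is not made explicit.

Section 2 states the problem, and Section 3 gives the procedure. Section 4 shows that the discretized solutions satisfy the additional conditions. Section 5 proves the error bound, Section 6 the convergence test, and Section 7 contains the examples.

## 2. Formulation and motivation

Let $B$ and $K$ be $p\times q$ matrices. We consider

$$
\text{(CLP)}\qquad \max\int_0^T a^\top(t)z(t)\,dt\quad\text{subject to}\quad B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\quad z(t)\ge0\ \text{ a.e.},
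$$

where $z\in L^2_q[0,T]$. Its optimal value is $V(\mathrm{CLP})$. The components of $z$ are called *activities*. The two sides of the $i$th constraint are the *demand* and the *supply* in row $i$, and supply minus demand is the *slack*.

The following conditions are assumed throughout.

- **(A1)** The entries of $B$, $K$ and $c$ are nonnegative and bounded, and $a$ has bounded variation.
- **(A2)** There is $\sigma>0$ such that $\sum_iB_{ij}(t)\ge\sigma$ for all $j$ and $t$.
- **(A3)** Finitely many points $0=d_0<d_1<\dots$, the last being $T$, divide the time interval into *pieces* $I_\nu=(d_{\nu-1},d_\nu)$. On each piece, $B$ and $c$ agree with functions analytic near its closure. The same holds for $K$ on each *block* $\{(t,s)\in I_\nu\times I_{\nu'}:s\le t\}$.

By (A2) and Gronwall's inequality, the feasible solutions are uniformly bounded.

Let $\mathcal P=\{0=e_0<\dots<e_n=T\}$ be any partition. Its cells are $E_l=[e_{l-1},e_l]$, their lengths are $h_l$, and its mesh is $h=\max h_l$. Let $a_l,c_l$ be the entrywise infima of $a,c$ on $E_l$, let $B_l$ be the entrywise supremum of $B$, and let $K_{ll'}$ be the entrywise infimum of $K$ on $E_l\times E_{l'}$. The discretized problem of [14] is

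$$
\text{(P)}\qquad \max\sum_lh_la_l^\top z_l\quad\text{subject to}\quad B_lz_l\le c_l+\sum_{l'<l}h_{l'}K_{ll'}z_{l'},\quad z_l\ge0 .
$$

Its optimal value is $V(\mathcal P)$. A feasible solution of (P) defines a step function $\hat z$ with

$$
B(t)\hat z(t)\le c(t)+\int_0^{e_{l-1}}K(t,s)\hat z(s)\,ds\quad\text{for } e_{l-1}<t<e_l. \tag{2.1}
$$

Thus $\hat z$ is feasible for (CLP), and its objective value is at least the discrete one.

**Example 2.1.** For $\rho\ge0$, consider

$$
\max\int_0^1z(t)\,dt\quad\text{subject to}\quad 0\le z(t)\le1,\quad tz(t)\le t^2+\rho\int_0^tz(s)\,ds .
$$

For $\rho=1$, the solution $z\equiv1$ is optimal. However, $\hat z$ vanishes on the first cell, and $X(t)=\int_0^t\hat z$ satisfies $(X/t)'\le1$. Hence $X\le t^2$ and $\hat z\le2t$. Every partition therefore gives $V(\mathcal P)\le3/4$.

We shall use Ville's theorem of the alternative: for a real matrix $A$, either $A\zeta>0$ for some $\zeta\ge0$, or $\pi^\top A\le0$ for some nonzero $\pi\ge0$. The letters $C$ and $\theta$ denote positive constants whose values may change. We put $t^\infty=0$.

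## 3. Computational procedure for the orders

We first insert finitely many further points $d_\nu$ to obtain two properties.

- On each piece, every entry of $B$ and $c$ is either identically zero or positive.
- On each block, either $K_{ij}\equiv0$, or $K_{ij}(t,\cdot)\not\equiv0$ for every $t\in I_\nu$.

This is possible because the exceptional times are zeros of nonzero analytic functions. For $K_{ij}$, the function is its integral in $s$ over the section of the block.

**Lemma 3.1.** *Let $E$ be a nondegenerate compact interval in $I_{\nu'}$. Then $K_{ij}(t,s)\le C\int_EK_{ij}(t,s')\,ds'$ for all $(t,s)$ in the block of $I_\nu\times I_{\nu'}$ with $t\ge\max E$.*

*Proof.* Suppose that $K_{ij}\not\equiv0$ on the block. Divide it by the highest possible power of $d_\nu-t$ and, if $\nu'<\nu$, also of $t-d_{\nu-1}$. The quotient $\tilde K$ is analytic and nonnegative. For every $t\in\bar I_\nu$ with $t\ge\max E$, the function $\tilde K(t,\cdot)$ is not identically zero. Thus $\int_E\tilde K(t,s)\,ds$ is continuous and positive on that compact range, while $\tilde K$ is bounded. ■

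When we work on one piece, we measure time from its left end and write the piece as $(0,\ell)$. For $0<s<t$, Taylor's formula gives

$$
B_{ij}(t)=t^{\beta_{ij}}\big(b_{ij}+O(t)\big),\qquad K_{ij}(t,s)=t^{\lambda_{ij}-1}\big(\kappa_{ij}(s/t)+O(t)\big). \tag{3.1}
$$

Here $\beta_{ij}\ge0$ and $\lambda_{ij}\ge1$ are integers, $b_{ij}>0$, and $\kappa_{ij}$ is a nonzero polynomial that is nonnegative on $[0,1]$. For an identically zero entry the exponent is $\infty$. We define

$$
m_{ij}(u)=\int_0^1\kappa_{ij}(r)r^u\,dr\qquad(u>-1),
$$

which is positive and strictly decreasing in $u$. For fixed $u\ge0$ and $\lambda_{ij}<\infty$, we have

$$
\theta t^{\lambda_{ij}+u}\le\int_{t/2}^tK_{ij}(t,s)s^u\,ds\le\int_0^tK_{ij}(t,s)s^u\,ds\le Ct^{\lambda_{ij}+u}\quad\text{on }(0,\ell/2]. \tag{3.2}
$$

The pieces are processed from left to right. On each piece, the procedure below declares every activity *live* or *dead*. On the current piece $I_\nu$, let

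$$
R_i(t)=c_i(t)+\sum_{\nu'<\nu}\ \sum_{j\text{ live on }I_{\nu'}}\int_{I_{\nu'}}K_{ij}(t,s)\,ds .
$$

This analytic function is either identically zero or positive on the piece. Let $\gamma_i\in\{0,1,\dots,\infty\}$ be its order of vanishing at the left end.

The *inherited supply* $c^z(t)$ of a solution $z$ is $c(t)$ plus the integral of $K(t,s)z(s)$ over the earlier pieces. If the dead activities of a feasible $z$ vanish on those pieces, then $c^z\le CR$.

- **Step 1.** Set $y=\gamma$. Throughout, let $x_j=\max\{y_i-\beta_{ij}:\beta_{ij}<\infty\}$.
- **Step 2.** As long as $y_i>\lambda_{ij}+x_j$ for some $i,j$, replace $y_i$ by $\lambda_{ij}+x_j$.
- **Step 3.** On the rows with $y_i<\infty$ and the columns with $x_j<\infty$, form the matrices
$$
\hat B_{ij}=\begin{cases}b_{ij}&\text{if }\beta_{ij}+x_j=y_i\\0&\text{otherwise,}\end{cases}\qquad
\hat K_{ij}=\begin{cases}m_{ij}(x_j)&\text{if }\lambda_{ij}+x_j=y_i\\0&\text{otherwise.}\end{cases}
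$$
If some nonzero $\zeta\ge0$ satisfies $\hat B\zeta\le\hat K\zeta$, then lower $y_i$ by one for every $i$ with $(\hat K\zeta)_i>0$ and return to Step 2. This is called a *reduction*. Otherwise stop.

**Proposition 3.1.**

*(i) In a reduction, $\zeta_j>0$ implies $x_j\ge1$.*

*(ii) The procedure stops after finitely many steps. Its output satisfies $x\ge0$ and*
$$
0\le y_i\le\gamma_i,\qquad y_i\le\beta_{ij}+x_j,\qquad y_i\le\lambda_{ij}+x_j. \tag{3.3}
$$

*(iii) At the end, some $\pi\ge0$ satisfies $\pi^\top(\hat B-\hat K)>0$.*

*Proof.* By (A2), every $j$ has a row $i$ with $\beta_{ij}=0$. Hence $x\ge0$ as long as $y\ge0$. Since $\lambda_{ij}\ge1$, both steps preserve $y\ge0$.

If $x_j=0$, then that row has $y_i=0$, so $\hat B_{ij}>0$ while row $i$ of $\hat K$ is zero. This proves (i).

Every column of $\hat B$ is nonzero, so a reduction has $\hat K\zeta\ne0$. Thus every update lowers some $y_i$, and the procedure stops. The inequalities (3.3) are immediate, and (iii) is Ville's theorem. ■

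We fix one run of the procedure on each piece, and let $k$ be the largest number of reductions made on a piece. Activity $j$ is *live* if the final $x_j$ is finite, and row $i$ is *live* if the final $y_i$ is finite.

By (3.3), a dead row has no inherited supply from live activities or from $c$, and live activities neither use it nor supply it on the piece. Every dead activity $j$ has a dead row $i$ with $\beta_{ij}<\infty$.

**Definition 3.1.** A feasible solution $z$ is *regular* on a piece if $z_j(t)=O(t^{x_j})$ for every live $j$, and $z_j=0$ a.e. on the piece for every dead $j$. It is *regular* if this holds on all pieces. Let $V_*$ be the supremum of the objective over the regular solutions.

## 4. Regularity of the discretized solutions

**Lemma 4.1.** *Let $z$ be feasible, with dead activities vanishing on the current piece and on all earlier ones. Suppose that $z_j=O(t^{x_j-\epsilon})$ for every live $j$ and every $\epsilon>0$. Then $z_j(t)\le Ct^{x_j}$ on the piece, with $C$ independent of $z$.*

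*Proof.* Take $\pi$ from Proposition 3.1. For small $\eta,\delta>0$ and $0<\tau\le\delta$, let $\psi(t)=\min\{t/\tau,\tau/t\}^\eta$. Then $\psi(t)\le\psi(s)(t/s)^\eta$ for $t\ge s$.

Multiply each live row $i$ by $\pi_it^{-y_i-1}\psi(t)$, sum, and integrate over $(0,\delta)$. On the demand side, the coefficient of $z_j(s)$ is at least
$$
\big((\pi^\top\hat B)_j-C\delta\big)s^{-x_j-1}\psi(s).
$$
On the supply side, (3.1), (3.3) and the substitution $r=s/t$ show that it is at most
$$
\Big(\sum_{i:\,\lambda_{ij}+x_j=y_i}\pi_im_{ij}(x_j-\eta)+C\delta\Big)s^{-x_j-1}\psi(s).
$$
Fix $\eta$ and $\delta$ so small that the first bracket exceeds the second for every live $j$.

The inherited supply contributes at most $C\int_0^\infty\psi(t)\,dt/t=2C/\eta$. All the integrals are finite by hypothesis, so we may subtract. This gives $\int_0^\delta z_js^{-x_j-1}\psi\,ds\le C$, and hence $\int_{\tau/2}^\tau z_j\le C\tau^{x_j+1}$. Summing over dyadic intervals gives $\int_0^\tau z_j\le C\tau^{x_j+1}$.

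By (3.3), the supply in a live row $i$ is now at most $Ct^{y_i}$ on $(0,\delta)$. A row with $y_i-\beta_{ij}=x_j$ then gives $z_j\le Ct^{x_j}$ there. On the rest of the piece we use uniform boundedness. ■

**Proposition 4.1.** *The regular solutions form a convex, weakly compact subset of $L^2_q[0,T]$. This set contains the step function of every feasible solution of (P).*

*Proof.* By Lemma 4.1, the regular solutions satisfy $z_j\le Ct^{x_j}$ with one constant $C$. They therefore form a closed, bounded and convex set.

For a step function $\hat z$, we use induction on the pieces. Up to the first partition point after the left end, (2.1) gives $B\hat z\le c^{\hat z}\le CR$. For a live $j$, take a row with $y_i-\beta_{ij}=x_j$. Since $\gamma_i\ge y_i$, we obtain $\hat z_j=O(t^{x_j})$.

A dead activity uses a dead row. In (2.1), that row is supplied only by dead activities on earlier cells. Induction on the cells shows that the dead activities vanish. ■

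## 5. Error estimation

Let $L_0(u)=u$ and $L_{m+1}(u)=\log L_m(u)$ for large $u$. On each piece, we define

$$
S_i(t)=R_i(t)+\sum_{j\text{ live}}\int_0^tK_{ij}(t,s)s^{x_j}\,ds .
$$

By (3.3), $S_i\le Ct^{y_i}$. For a live row, $S_i$ is analytic on $[0,\ell]$ and positive on $(0,\ell)$.

The next result constructs a solution that starts late and still builds up slack of size $S$. Each reduction costs one logarithm in the time that this takes.

**Proposition 5.1.** *There are constants $\theta,C,Y>0$ with the following property. For every small $\tau>0$, put $\tau_*=C/L_k(1/\tau)$. Then there is a feasible solution $z^\circ$, with vanishing dead activities, such that on every piece:*

*(i) $z^\circ$ vanishes outside $[2\tau,\ell/2]$, and $c^{z^\circ}\ge\theta R$;*

*(ii) the slack is at least $\theta S$ on $[\tau_*,\ell)$;*

*(iii) every live row $i$ has a time $\alpha_i\in[\tau,\tau_*]$ such that it has no demand before $2\alpha_i$, and has slack at least $\theta\tau^Y$ on $[\alpha_i,\ell-\tau]$.*

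*Proof.* We first work on one piece, and write
$$
Dz(t)=B(t)z(t)-\int_0^tK(t,s)z(s)\,ds .
$$
Following the run of the procedure, we construct a function $z\ge0$ and a time $\alpha$ such that $R-Dz\ge0$ and, for the current $y$,
$$
(R-Dz)_i\ge\theta t^{y_i}\quad\text{on }[\alpha,\ell/2]. \tag{5.1}
$$
At the start we take $z=0$ and $\alpha=\tau$.

Suppose that an update changes $y$ into $y'$. We shall find a time $\alpha'\ge2\alpha$ and a function $0\le z'\le C$, supported in $[2\alpha,\ell/2]$ and using only activities with $x_j<\infty$. On that interval it will satisfy
$$
(Dz')_i\le Ct^{y_i}\ \text{ for all }i,\qquad (Dz')_i\le Ct^{y_i}-C^{-1}t^{y_i'}\ \text{ if }y_i'<y_i\text{ and }t\ge\alpha'. \tag{5.2}
$$
Elsewhere $Dz'\le0$. Adding a small fixed multiple of $z'$ to $z$ then uses at most half of $R-Dz$, and gives (5.1) for $y'$ and $\alpha'$ with a smaller $\theta$. We consider the two kinds of update.

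- Suppose that Step 2 uses the pair $(i,j)$. Take $z_j'=t^{x_j}$ on $[2\alpha,\ell/2]$, with all other components zero, and take $\alpha'=4\alpha$. Then (5.2) follows from the definition of $x_j$ and (3.2).

- Suppose that a reduction uses $\zeta$. On $[2\alpha,\ell/2]$, take
$$
z_j'(t)=\zeta_jt^{x_j}g(t),\qquad g(t)=\min\{\log_+(t/(2\alpha)),\,1/t\}.
$$
The two functions in the minimum cross at a time $\bar t$ with $2\alpha<\bar t\le2/\log(1/\alpha)$. We have $tg(t)\le1$, and $x_j\ge1$ when $\zeta_j>0$. Hence $z'$ is bounded, and the higher-order terms contribute $O(t^{y_i})$ to row $i$. Using $\hat B\zeta\le\hat K\zeta$, we obtain
$$
(Dz')_i\le Ct^{y_i}+t^{y_i}\sum_{j:\,\lambda_{ij}+x_j=y_i}\zeta_j\int_0^1\kappa_{ij}(r)r^{x_j}\big(g(t)-g(rt)\big)\,dr
$$
for $y_i<\infty$. The other rows have no demand. We always have $g(t)-g(rt)\le\log(1/r)$. For $t\ge2\bar t$ and $r\ge1/2$, this difference equals $-(1/r-1)/t$. Thus (5.2) holds with $\alpha'=2\bar t$.

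The number of updates does not depend on $\tau$. An update in Step 2 multiplies $\alpha$ by four, and a reduction replaces it by at most $4/\log(1/\alpha)$. The final $\alpha$ is therefore at most $C/L_k(1/\tau)$.

Finally, add a small fixed constant to every live component on $[\ell/4,\ell/2]$. For small $\tau$, this again uses at most half of $R-Dz$. Call the result $z^{(\nu)}$. It satisfies (5.1), with a smaller $\theta$, for every pair $(y,\alpha)$ met during the run.

It follows that $R-Dz^{(\nu)}\ge\theta S$ on $[\tau_*,\ell/2]$. On $(\ell/2,\ell)$ there is no demand, and the same inequality follows from Lemma 3.1 with $E=[\ell/4,\ell/2]$.

For a live row $i$, let $\alpha_i$ be the value of $\alpha$ when $y_i$ is first finite. The row has no demand before $2\alpha_i$. For a suitable $Y$, we have $(R-Dz^{(\nu)})_i\ge\theta\tau^Y$ on $[\alpha_i,\ell-\tau]$. This follows from (5.1) up to $\ell/2$, and afterwards from the fact that $S_i$ vanishes to finite order at $\ell$.

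We now put $z^\circ=\theta_\nu z^{(\nu)}$ on $I_\nu$, choosing the constants $\theta_\nu>0$ successively. By Lemma 3.1, the constants added on the earlier pieces give $c^{z^\circ}\ge\theta_\nu R$ for some $\theta_\nu$ independent of $\tau$. The slack of $z^\circ$ on $I_\nu$ is then at least $\theta_\nu(R-Dz^{(\nu)})$. This proves (i)–(iii). ■

**Theorem 5.1.** *Assume (A1)–(A3). There are $C,h_0>0$ such that, for every partition of mesh $h\le h_0$ and the step function $\hat z$ of every optimal solution of (P),*
$$
0\le V_*-\int_0^Ta^\top\hat z\,dt\le V_*-V(\mathcal P)\le\frac{C}{L_{k+1}(1/h)} .
$$
*As $h\to0$, every weak cluster point of these step functions maximizes the objective over the regular solutions.*

*Proof.* By Proposition 4.1, only the last inequality needs proof, and $V_*$ is attained by a regular solution $z$.

Take $\tau=h^{1/(Y+2)}$, and take $z^\circ$ and $\tau_*$ from Proposition 5.1. Put $\epsilon=1/\log(1/\tau_*)$. For small $h$, we have $\tau\le\epsilon\le C/L_{k+1}(1/h)$. On each piece, define
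$$
\chi(t)=\min\{1,\,2\epsilon\log_+(t/(2\tau_*))\}\ \text{ for }t\le\ell-2\tau,\qquad \chi(t)=0\ \text{ for }t>\ell-2\tau .
$$
Since $\chi=1$ on $[2\sqrt{\tau_*},\ell-2\tau]$, we have $\|z-\chi z\|_1\le C\epsilon$. Lemma 3.1 then gives $c^z-c^{\chi z}\le C\epsilon R$.

For $s<t$, we have $\chi(t)-\chi(s)\le2\epsilon\log(t/s)$. Hence
$$
D(\chi z)(t)=\chi(t)Dz(t)+\int_0^tK(t,s)z(s)\big(\chi(t)-\chi(s)\big)\,ds\le c^z(t)+C\epsilon S(t).
$$
Here we used $z_j\le Cs^{x_j}$ and
$$
\int_0^tK_{ij}(t,s)s^{x_j}\log(t/s)\,ds\le C\int_0^tK_{ij}(t,s)s^{x_j}\,ds .
$$
This last inequality follows from (3.1) and (3.2) for $t\le\ell/2$, and from Lemma 3.1 for $t\ge\ell/2$.

Thus the slack of $\chi z$ is at least $-C\epsilon S$. It is nonnegative wherever $\chi=0$. By part (ii) of Proposition 5.1, there is a constant $M$ such that
$$
\tilde z=(1-M\epsilon)\chi z+M\epsilon z^\circ
$$
has slack at least $\epsilon$ times that of $z^\circ$. Also $\|\tilde z-z\|_1\le C\epsilon$.

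Let $z_l$ be the average of $\tilde z$ over $E_l$. Since $h<\tau$, the function $\tilde z$ vanishes on every cell containing a point $d_\nu$. We check row $i$ of (P) on the cell $E_l$.

- If $\tilde z$ has no demand in row $i$ on $E_l$, then $(B_lz_l)_i=0$ and the constraint holds.
- Otherwise row $i$ is live and $E_l$ meets $[2\alpha_i,\ell-2\tau]$, so $E_l\subset[\alpha_i,\ell-\tau]$. The data are Lipschitz on pieces and blocks. The discrete slack is therefore at least the mean slack of $\tilde z$ on $E_l$ minus $Ch$. This is at least $\theta\epsilon\tau^Y-Ch\ge\theta\tau^{Y+1}-C\tau^{Y+2}>0$.

Hence $(z_l)$ is feasible for (P). Since $a$ has bounded variation, its objective value is at least $\int a^\top\tilde z\,dt-Ch\ge V_*-C\epsilon$. ■

In particular, $V_*$ does not depend on the choices made in Section 3. The partition need not contain the discontinuities of the data.

## 6. Convergence to the optimal value

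We now determine when $V_*=V(\mathrm{CLP})$. Fix a piece. For $u\in[0,\infty]^q$, let
$$
v_i=\min\{\gamma_i,\ \min_j(\lambda_{ij}+u_j)\}.
$$
When $v_i<\infty$, let $\mathcal C_i=\{j:\beta_{ij}+u_j=v_i\}$ and $\mathcal S_i=\{j:\lambda_{ij}+u_j=v_i\}$.

**Definition 6.1.** The vector $u$ is *realizable* if
$$
v_i\le\beta_{ij}+u_j\quad\text{for all }i,j, \tag{6.1}
$$
and there is $\zeta>0$ such that
$$
\sum_{j\in\mathcal C_i}b_{ij}\zeta_j\le\sum_{j\in\mathcal S_i}m_{ij}(u_j)\zeta_j\quad\text{whenever }v_i<\gamma_i. \tag{6.2}
$$

In the next two lemmas, $z$ is a feasible solution that is regular on the earlier pieces, and constants may depend on $z$. We put $X_j(t)=\int_0^tz_j$ and
$$
u_j=\sup\{\omega\ge0:X_j(t)=O(t^{\omega+1})\}.
$$
The supply in row $i$ is $O(t^\omega)$ for every $\omega<v_i$. Hence
$$
z_j=O(t^{\omega-\beta_{ij}})\quad\text{whenever }\omega<v_i\text{ and }\beta_{ij}<\infty. \tag{6.3}
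$$
In particular, $u$ satisfies (6.1).

**Lemma 6.1.** *The vector $u$ is a limit of realizable vectors having the same infinite entries.*

*Proof.* Divide a row with $v_i<\infty$ by $t^{v_i}$. By (3.1) and (6.3), there are $\eta,\delta>0$ such that, on $(0,\delta)$,
$$
\sum_{j\in\mathcal C_i}b_{ij}t^{-u_j}z_j(t)\le\sum_{j\in\mathcal S_i}t^{-u_j-1}\int_0^t\kappa_{ij}(s/t)z_j(s)\,ds+Ct^\eta+C\mathbf 1_{\{\gamma_i=v_i\}}. \tag{6.4}
$$
For $u_j<\infty$ and $0<\epsilon<1/2$, let $M_j=\int_0^\delta z_jt^{\epsilon-u_j-1}\,dt$, which is finite and positive. Let $M_0=1/\epsilon$. Multiplying (6.4) by $t^{\epsilon-1}$ and integrating gives
$$
\sum_{j\in\mathcal C_i}b_{ij}M_j\le\sum_{j\in\mathcal S_i}m_{ij}(u_j-\epsilon)M_j+C+C\mathbf 1_{\{\gamma_i=v_i\}}M_0. \tag{6.5}
$$

Let $\epsilon\to0$ along a sequence on which all ratios of the $M_j$, including $M_0$, converge in $[0,\infty]$. Put $f_j=1$ if $M_j/M_0\to0$. Group the remaining indices into classes whose mutual ratios have finite positive limits. Label these classes $f_j=0,-1,-2,\dots$ in order of increasing growth, so that $f_0=0$.

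Let $u_j'=u_j+\vartheta f_j$ for small $\vartheta>0$, leaving the infinite entries unchanged. If $u_j=0$, then $M_j=O(M_0)$ and $f_j\ge0$. Thus $u'\ge0$. We shall show that $u'$ is realizable.

For $v_i<\infty$, we have $v_i'=v_i+\vartheta f^{(i)}$. Here $f^{(i)}$ is the least label in $\mathcal S_i$, with the label $0$ included when $\gamma_i=v_i$. If $j\in\mathcal C_i$ and $f_j\le0$, then $M_j\to\infty$, and (6.5) forces $f^{(i)}\le f_j$. This inequality is trivial when $f_j=1$. Hence $u'$ satisfies (6.1).

For $f_j\le0$, let $\zeta_j$ be the limit of the ratio of $M_j$ to a fixed member of its class. Consider a row with $v_i'<\gamma_i$ and $f^{(i)}\le0$. Divide (6.5) by the chosen member of class $f^{(i)}$ and pass to the limit. The last two terms disappear. Since $m_{ij}(u_j)\le m_{ij}(u_j')$ in this class, we obtain (6.2) for $u'$.

It remains to treat the rows with $f^{(i)}=1$, if there are any. For them, $\gamma_i>v_i$, the set $\mathcal S_i$ is nonempty, and $\mathcal C_i\cup\mathcal S_i\subset J:=\{j:f_j=1\}$. It suffices to find $\zeta\ge0$ on $J$ satisfying (6.2) for $u$ strictly in all these rows. Strict inequalities survive both a perturbation to $\zeta>0$ and the passage to $u'$.

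Suppose that no such $\zeta$ exists. Ville's theorem gives a nonzero $\pi\ge0$ on these rows such that
$$
\int_0^1\kappa_j(r)r^{u_j}\,dr\le\sum_{i:\,j\in\mathcal C_i}\pi_ib_{ij}\quad\text{for }j\in J,\qquad\text{where }\kappa_j=\sum_{i:\,j\in\mathcal S_i}\pi_i\kappa_{ij}.
$$
Multiply (6.4) by $\pi_i/t$, sum, and integrate over $(\tau',\tau)$. After changing the order of integration and using the last inequality, we obtain
$$
\sum_{j\in J}\int_{\tau'}^\tau z_j(s)s^{-u_j-1}\Big(\int_0^{s/\tau}\kappa_j(r)r^{u_j}\,dr\Big)ds\le CW(\tau')+C\tau^\eta,
$$
where $W(t)=\sum_{j\in J}t^{-u_j-1}X_j(t)$.

By Tonelli's theorem, $\epsilon\int_0^\delta Wt^{\epsilon-1}\,dt\le2\epsilon\sum_{j\in J}M_j$, and the right side tends to zero along our sequence. Hence $\liminf_{t\to0}W(t)=0$. Some $\kappa_j$ is nonzero, and for that $j$ we get $\int_{\tau/2}^\tau z_j=O(\tau^{u_j+1+\eta})$. This contradicts the definition of $u_j$. ■

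We recall Kohlberg's theorem [6] (see also [1, Theorem 2.4]). If a piecewise affine self-map $F$ of a finite-dimensional normed space is nonexpansive, then there are vectors $\xi,\omega$ with $F(\xi+s\omega)=\xi+(s+1)\omega$ for all large $s$.

**Lemma 6.2.** *Suppose that $u$ and all realizable vectors are infinite at the dead activities. Then the dead activities of $z$ vanish on the piece.*

*Proof.* For real vectors $\xi$ indexed by the dead activities, define
$$
F_j(\xi)=\min\Big\{\xi_j,\ \max_{i\text{ dead},\ \beta_{ij}<\infty}\ \min_{j'\text{ dead}}(\lambda_{ij'}+\xi_{j'}-\beta_{ij})\Big\}.
$$
This map is piecewise affine and nonexpansive in the maximum norm. Take $\xi,\omega$ from Kohlberg's theorem. Since $F_j(\xi)\le\xi_j$ identically, we have $\omega\le0$.

Suppose that $J=\{j:\omega_j<0\}$ is nonempty, and put $\xi'=\xi+s\omega$ with $s$ large. For each $j\in J$ and each dead row $i$ with $\beta_{ij}<\infty$, some $j'$ satisfies $\lambda_{ij'}+\xi'_{j'}<\beta_{ij}+\xi'_j$. Since $s$ is large, $j'\in J$.

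We define a vector $u'$ as follows. Treat the live activities in the order in which their $x_j$ became finite, and give each a finite value so large that (6.1) is strict in the rows it uses. Then put $u_j'=\xi_j'+N$ on $J$, with $N$ large, and put $u_j'=\infty$ at the other dead activities. Every finite $\beta_{ij}+u_j'$ now exceeds $v_i'$. Thus $u'$ is realizable, which is a contradiction.

Hence $\omega=0$ and $F(\xi)=\xi$. Each dead $j$ therefore uses a dead row $i$ with $\beta_{ij}+\xi_j\le\lambda_{ij'}+\xi_{j'}$ for all dead $j'$. Let $W=\sum_{j\text{ dead}}t^{-\xi_j-1}X_j$. On any interval $(0,\ell']$ with $\ell'<\ell$, that row gives $z_j\le Ct^{\xi_j}W$. Consequently $tW'\le CW$, so $t^{-C}W$ is nonincreasing. It tends to zero as $t\to0$, because $u_j=\infty$ for dead $j$. Therefore $W=0$. ■

**Theorem 6.1.** *Let $B,K,c$ satisfy (A1)–(A3). The following statements are equivalent.*

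*(i) For every $a$ of bounded variation, $V(\mathcal P)\to V(\mathrm{CLP})$ as $h\to0$.*

*(ii) Every feasible solution is regular.*

*(iii) On every piece, every realizable vector $u$ satisfies $u\ge x$.*

*Proof.* Theorem 5.1 shows that (ii) implies (i).

To prove that (iii) implies (ii), we use induction on the pieces. Lemma 6.1 gives $u\ge x$, and then $v\ge y$ by (3.3). By (6.3), $z_j=O(t^{x_j-\epsilon})$ for every live $j$ and every $\epsilon>0$. Lemmas 6.2 and 4.1 now show that $z$ is regular on the piece.

To prove that (i) implies (iii), let $u$ be realizable on some piece, with $u_{j_0}<x_{j_0}$. On the earlier pieces, use a fixed $z^\circ$ from Proposition 5.1, so that the inherited supply is at least $\theta R$. On $(0,\delta)$, put
$$
z_j(t)=\epsilon\zeta_jt^{u_j}(1-t^\eta),
$$
and put $z=0$ afterwards. Here $\eta\in(0,1)$ is smaller than every positive difference $\beta_{ij}+u_j-v_i$.

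Rows with $v_i=\infty$ have no demand. Rows with $v_i=\gamma_i<\infty$ are satisfied for small $\epsilon$. In a row with $v_i<\gamma_i$, (3.1) and (6.2) give
$$
(Dz)_i\le-\epsilon t^{v_i+\eta}\Big(\sum_{j\in\mathcal S_i}\zeta_j\big(m_{ij}(u_j)-m_{ij}(u_j+\eta)\big)+o(1)\Big).
$$
This is negative for small $\delta$, so $z$ is feasible.

Let $a_{j_0}$ be the indicator of $(0,\tau)$, and let the other components of $a$ be zero. Then $V(\mathrm{CLP})\ge\theta\tau^{u_{j_0}+1}$, whereas Lemma 4.1 gives $V_*\le C\tau^{x_{j_0}+1}$. For small $\tau$, this contradicts (i). ■

**Remark 6.1.** Suppose that $B,K,c$ are piecewise polynomial, with rational coefficients and breakpoints. Then all the constants in Section 3 are algebraic, and the $m_{ij}$ are rational functions. Statement (iii) is a first-order sentence about real numbers, so it is decidable by Tarski's theorem [9].

**Corollary 6.1.** *Let $B$ satisfy (A1)–(A3). The method converges to $V(\mathrm{CLP})$ for all $a,c,K$ satisfying these assumptions if and only if $\beta_{ij}\in\{0,\infty\}$ for all $i,j$ on every piece. Thus entries that fade out to zero are harmless, and only entries that grow from zero can cause a wrong limit.*

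*Proof.* Assume the condition, and suppose that a realizable $u$ has $u_j<x_j$ for some $j$. Choose such a $j$ with $u_j$ least. Some row has $\beta_{ij}=0$ and $y_i=x_j>u_j\ge v_i$. Since $\gamma_i\ge y_i$, we have $v_i=\lambda_{ij'}+u_{j'}$ with $u_{j'}<u_j$. Then $u_{j'}\ge x_{j'}$, and (3.3) gives $v_i\ge y_i$, a contradiction.

Conversely, suppose that $0<B_{ij}(t)\le Nt$ on some piece. Take $c_i=0$, and take the other entries of $c$ large. Let $K_{ij}=N$ on the diagonal block of this piece, and let $K$ vanish otherwise. Activity $j$ is dead there, but running it at level one on the piece is feasible. So statement (ii) of Theorem 6.1 fails. ■

## 7. Examples

We first complete Example 2.1. After Step 2 we have $x=1$, and Step 3 tests $\zeta\le\rho\zeta/2$.

- For $\rho\ge2$, one reduction gives $x=0$. Hence $V_*=V(\mathrm{CLP})=1$.
- For $\rho<2$, the method imposes $z=O(t)$. Integrating $(X/t^\rho)'\le t^{1-\rho}$ gives $z\le\min\{1,2t/(2-\rho)\}$, and this bound is itself feasible. Hence $V_*=(2+\rho)/4$.

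For $\rho<1$, the same integration applies to every feasible solution. For $\rho\ge1$, the solution $z\equiv1$ is feasible. The method therefore has the wrong limit exactly when $1\le\rho<2$.

**Theorem 7.1.** *For every $k\ge1$, there is a problem with piecewise polynomial data satisfying (A1)–(A3), for which the procedure has a run with $k$ reductions and $V_*=V(\mathrm{CLP})$, and for which, when $n$ is large,*

*(i) $V(\mathrm{CLP})-V(\mathcal P)\ge\theta/L_{k+1}(n)$ for the partition into $n$ equal cells;*

*(ii) $V(\mathrm{CLP})-V(\mathcal P)\ge\theta/L_k(n)$ for every partition into $n$ cells.*

*Proof.* We use the time interval $[-1,1]$ and the activities $z_0,\dots,z_{k+2}$. For $t\le0$, the only constraints are $z_0\le1$ and $z_j\le0$ for $j\ge1$. Write $\epsilon=\int_{-1}^0z_0$ and $X_j(t)=\int_0^tz_j$. For $t>0$, the constraints are $z_0\le0$, $z_j\le1$ for $j\ge1$, and
$$
\begin{aligned}
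&tz_1\le t^2+2X_1, &&tz_j\le tX_{j-1}+2X_j\quad(2\le j\le k),\\
&tz_{k+1}\le X_k,\quad z_{k+1}\le\epsilon, &&tz_{k+2}\le X_{k+1}+X_{k+2}.
\end{aligned}
$$
The objective is $X_{k+2}(1)-\epsilon$. Its optimal value is $1$, attained by $z_{k+2}=1$ on $(0,1)$ with all other activities zero.

There is no reduction on the first piece. On the second piece, Step 2 gives $x_j=j$ for $1\le j\le k$, and $x_{k+1}=x_{k+2}=k$. Take for $\zeta$ the unit vectors of the activities $1,\dots,k$ in turn. Each reduction, followed by Step 2, lowers all the positive finite orders by one. After $k$ reductions they are all zero, so $V_*=1$.

Now let $z$ be the step function of a feasible solution of (P). The activities $1,\dots,k+2$ vanish up to the first positive partition point. On a later cell $E_l$, the constraint of (P) gives $e_lz_1\le e_{l-1}^2+2X_1(e_{l-1})$. Since $1+2h_l/e_l\le(e_l/e_{l-1})^2$, it follows that
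$$
\frac{X_1(e_l)}{e_l^2}\le\frac{X_1(e_{l-1})}{e_{l-1}^2}+\frac{h_l}{e_l}.
$$
Let $\Lambda$ be the sum of $h_l/e_l$ over these cells. Then $z_1(t)\le N_1t$ with $N_1=1+2\Lambda$. We always have $\Lambda\le n$, and $\Lambda\le\log n$ for the equal partition.

Suppose that $z_{j-1}\le N_{j-1}t$, where $2\le j\le k$. Then
$$
(X_j/t^2)'\le X_{j-1}/t^2\le\min\{1/t,N_{j-1}\},
$$
so $X_j\le t^2(1+\log N_{j-1})$. Hence $z_j\le N_jt$ with $N_j=3+2\log N_{j-1}$. We conclude that $z_k\le Nt$, where $N=CL_k(n)$ in case (i) and $N=CL_{k-1}(n)$ in case (ii).

Finally, $z_{k+1}\le\min\{\epsilon,Nt\}$, so $(X_{k+2}/t)'\le\min\{\epsilon/t,N\}$. This gives
$$
X_{k+2}(1)\le\epsilon\big(1+\log(N/\epsilon)\big),
$$
where the right side is read as zero if $\epsilon=0$. If $\epsilon\le1/(4\log N)$, the right side is at most $1/2$ for large $N$. Otherwise the objective is at most $1-1/(4\log N)$. In both cases the error is at least $1/(4\log N)$, which proves (i) and (ii). ■
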